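# Parametric Submodular Minimization With a Near-Linear Number of Pricing Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f\ge 0$ be submodular and $g$ supermodular on a ground set of $n$ elements. We seek the largest $\lambda$ for which $f-\lambda g$ stays nonnegative. For linear $g$, this is line search in a submodular polyhedron. It is also the problem of deciding how far the penalties of a prize-collecting multi-covering instance can move before its solution changes. We count calls to a black box that minimizes $f-\lambda g$, possibly with some elements forced in or out. For linear $g$ with arbitrary signs, the best previous bound independent of the numerical data was $\mathcal O(n^2)$ calls.

We give a deterministic strongly polynomial reduction that makes $\mathcal O(n\log^2 n)$ calls. When $g$ is not given as a vector, it also makes $\mathcal O(n^2\log n)$ evaluations of $g$. We then prove that $\Omega(n)$ calls are necessary, even for randomized algorithms and $g(S)=|S|$. This lower bound holds when $f$ is accessed only by minimizing it minus a linear function, with elements forced in or out, so that an evaluation of $f$ counts as a call. With polynomially many such calls in parallel, $\Omega(n/\log n)$ rounds are necessary. The black-box complexity of line search is thus determined up to a factor of $\log^2 n$.

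## 1 Introduction

A set function $f:2^E\to\mathbb R$ is submodular when $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S,T\subseteq E$, and supermodular when $-f$ is submodular. Many applications of Submodular Function Minimization (SFM) involve a function that moves with a parameter, and ask when the minimizer changes.

Porumbel [15] meets this question in **Prize-Collecting Multi-Covering With Submodular Pricing**. His sensitivity analysis uses the push-relabel framework of Fleischer and Iwata [4], which minimizes a whole strong map sequence in the time of one SFM, and he contrasts it with repeated calls to a black-box minimizer. Two questions arise. Can a black box, used more cleverly, give the same saving? And what does sensitivity analysis cost without a strong map, for instance when some penalties rise while others fall?

Both questions concern the value

$$\lambda^*=\min\Big\{\frac{f(S)}{g(S)}: S\subseteq E,\ g(S)>0\Big\},\tag{1.1}$$

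where $f\ge0$ is submodular and $g$ is supermodular. Let $n=|E|$. If $g$ is linear and nonnegative, the discrete Newton method needs $\mathcal O(n)$ minimizations, because the minimizers are nested [18]. If $g$ is linear with arbitrary signs, Goemans, Gupta and Jaillet [7] proved a bound of $\mathcal O(n^2)$. To our knowledge, this is still the best bound that does not depend on the size of the numbers; see [2, 8].

We answer both questions up to logarithmic factors.

- **No strong map is needed** (Theorem 1). Problem (1.1) can be solved with $\mathcal O(n\log^2 n)$ minimizations, for every supermodular $g$. The remaining work is strongly polynomial.
- **The saving of [4] cannot be obtained from pricing calls** (Theorem 2). Any algorithm that sees $f$ only through such calls needs $\Omega(n)$ of them, already for $g(S)=|S|$. For nonnegative linear $g$, Newton's method is therefore optimal up to a constant factor.

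The idea behind Theorem 1 is as follows. As Newton's method converges, it exposes implications "if $u\in S$ then $v\in S$" satisfied by the optimal sets. There are of order $n^2$ possible implications, and Newton's method does not control which one comes next. We choose a set $S$ and force the discovery of an implication that $S$ violates, using $\mathcal O(\log n)$ calls. By taking $S$ to be a level set of the center of a suitable polytope, we finish in $\mathcal O(n\log n)$ rounds.

Section 2 gives the model and its applications. Section 3 presents the algorithm and applies it to multi-covering. Section 4 proves the lower bound. Section 5 discusses related work, and Section 6 concludes.

## 2 Problem Formal Model

We write $F_\lambda=f-\lambda g$, which is submodular for $\lambda\ge0$. We do not assume $f(\emptyset)=0$ or $g(\emptyset)=0$. If $g$ has no positive value, then $\lambda^*=\infty$. Otherwise $\lambda^*$ is the largest $\lambda\geq 0$ with $F_\lambda\ge0$. For a vector $z$, we write $z(S)=\sum_{e\in S}z_e$, and $\chi_S$ is the incidence vector of $S$.

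### 2.1 Three Motivating Applications

**Example 2.1.A (line search).** Let $z$ lie in the submodular polyhedron $\{z: z(S)\le\bar f(S)\ \forall S\}$ and let $d\in\mathbb R^E$. The longest feasible step from $z$ along $d$ is (1.1) with $f=\bar f-z$ and $g=d$.

**Example 2.1.B (ranging).** A customer needs $w_e$ copies of each product $e$. A bundle $S$ costs $\bar f(S)$, and each missing copy of $e$ costs a penalty $x_e$. The penalties move to $x+\lambda d$ and the prices to $\bar f+\lambda\Delta$, with $\Delta$ submodular. Up to which $\lambda$ does the current purchase stay optimal? We treat this in Section 3.5.

**Example 2.1.C (network expansion).** A digraph has node demands $b$ summing to zero, capacities $u$ and expansion rates $q\ge0$. Let $\delta^-(S)$ be the set of arcs entering $S$. The least $t\geq0$ that makes the capacities $u+tq$ sufficient is $1/\lambda^*$, where $f(S)=q(\delta^-(S))$ and $g(S)=b(S)-u(\delta^-(S))$. Each minimization is a minimum cut computation. Radzik's bound for Newton's method on this problem is linear in the number of arcs [16]; ours is near-linear in the number of nodes.

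### 2.2 Pricing Calls

A **pricing call** specifies $\lambda\ge0$ and disjoint sets $A,B\subseteq E$. It returns a minimizer $T$ of $F_\lambda$ subject to $A\subseteq T\subseteq E\setminus B$, together with $f(T)$ and $g(T)$. We allow $\lambda=\infty$, which means maximizing $g$. Taking $B=E\setminus A$ evaluates $f(A)$.

A pricing call is one SFM on a minor, and any SFM algorithm can answer it. For linear $g$, it is the pricing subproblem of column generation at the dual values $\lambda g$.

## 3 The Proposed Solution Method

**Theorem 1.** *Let $f\ge0$ be submodular and $g$ supermodular on $n\geq 2$ elements. A deterministic algorithm finds $\lambda^*$, and a set attaining it if it is finite, using $\mathcal O(n\log^2n)$ pricing calls, $\mathcal O(n^2\log n)$ evaluations of $g$, and a number of arithmetic operations polynomial in $n$. For rational data, all intermediate numbers have polynomial size.*

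The algorithm below also works for $n=1$, with $\mathcal O(1)$ calls. We put

$$N=n+2,\qquad \varepsilon=\frac1{60n}.$$

We add two dummy elements: $\top$ is regarded as belonging to every set, and $\bot$ to none. A set **satisfies** the implication $u\to v$ unless it contains $u$ and misses $v$.

Call $\lambda$ a **ratio** if $\lambda=f(S)/g(S)$ for some $S$ with $g(S)>0$. For a ratio $\lambda$, we have $\lambda\ge\lambda^*\ge0$ and

$$h(\lambda):=-\min_S F_\lambda(S)\ge0 .$$

Moreover, $h(\lambda)=0$ implies $\lambda=\lambda^*$. If $h(\lambda)>0$, every minimizer $T$ of $F_\lambda$ has $g(T)>0$, because $f\ge0$. Finally, if $T$ and $T'$ minimize $F_\lambda$ and $F_{\lambda'}$, adding their two optimality inequalities gives

$$\lambda'<\lambda\ \Longrightarrow\ g(T')\le g(T).\tag{3.1}$$

### 3.1 Two Subroutines

The first subroutine is Newton's method. Given a ratio $\lambda_i$, it computes a minimizer $T_i$ of $F_{\lambda_i}$ and sets $h_i=h(\lambda_i)$ and $G_i=g(T_i)$. If $h_i>0$, it continues with $\lambda_{i+1}=f(T_i)/G_i=\lambda_i-h_i/G_i$.

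**Lemma 1.** *If $s\ge1$ and $h_0,\dots,h_s>0$, then $\lambda_0-\lambda_s\ge2^{s-1}h_s/G_0$.*

*Proof.* We have $h_i\ge-F_{\lambda_i}(T_{i+1})=h_{i+1}+h_iG_{i+1}/G_i$. This is Radzik's inequality [16]:

$$\frac{h_{i+1}}{h_i}+\frac{G_{i+1}}{G_i}\le1 .$$

Hence $h_i$ decreases, and $h_iG_i\le4^{-i}h_0G_0$. The total displacement is at least as long as the first step and at least as long as the last one. Therefore

$$(\lambda_0-\lambda_s)^2\ \ge\ \frac{h_0}{G_0}\cdot\frac{h_{s-1}}{G_{s-1}}\ \ge\ 4^{s-1}\,\frac{h_{s-1}^2}{G_0^2}\ \ge\ 4^{s-1}\,\frac{h_s^2}{G_0^2}.\qquad\square$$

The second subroutine turns a set of large value into an implication.

**Lemma 2.** *Let $h=h(\lambda)>0$ be known, and suppose $F_\lambda(S)\ge N^2h$. With $\mathcal O(\log n)$ pricing calls, one can find an implication that is violated by $S$ and satisfied by every $T$ with $F_\lambda(T)\le0$.*

*Proof.* The function $p=F_\lambda+h$ is submodular and nonnegative, so both $p(T_1\cup T_2)$ and $p(T_1\cap T_2)$ are at most $p(T_1)+p(T_2)$. Let $A_0=S\cup\{\top\}$ and $B_0=(E\setminus S)\cup\{\bot\}$. For $A\subseteq A_0$ and $B\subseteq B_0$, define

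$$\varphi(A,B)=\min\{p(T): T\text{ contains }A\text{ and avoids }B\}.$$

One call computes $\varphi(A,B)$. Taking unions of minimizers shows that $\varphi$ is subadditive in $A$. Taking intersections shows that it is subadditive in $B$.

Start with $(A,B)=(A_0,B_0)$ and $b=(N^2+1)h$, so that $\varphi(A,B)\ge b$. While $A$ or $B$ has more than one element, split that set into two halves, and compute $\varphi$ with the first half in its place. Keep the first half if the result is at least $b/2$, and the second half otherwise. Then halve $b$. Subadditivity preserves $\varphi(A,B)\ge b$.

The number $k$ of splits satisfies $2^k\le4|A_0||B_0|\le N^2$. We end with singletons $\{u\}$ and $\{v\}$ such that $\varphi(\{u\},\{v\})>h$. Thus every set violating $u\to v$ has $F_\lambda>0$. The set $S$ violates $u\to v$ by construction. $\square$

### 3.2 The Search Polytope

The algorithm keeps a ratio $\lambda$ that never increases. A set $T$ is **live** if $g(T)>0$ and $F_\lambda(T)\le0$. The family of live sets can only shrink, and it always contains a fixed optimal set $S^*$ of (1.1).

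The algorithm also keeps a list of implications, initially $\bot\to e$ and $e\to\top$ for all $e\in E$. It keeps a list of affine functions on $\mathbb R^E$, initially empty. The lists satisfy the following invariant.

> **(I)** Every live set satisfies all listed implications. Every listed function $\ell$ has $\ell(\chi_T)\ge0$ for all live $T$, and the absolute values of its linear coefficients sum to at most $N^3$.

With the convention $y_\top=1$ and $y_\bot=0$, define

$$P=\{y\in\mathbb R^E: y_u\le y_v\text{ for all listed }u\to v\},\qquad K=\{y\in P:\ell(y)\ge-\varepsilon\text{ for all listed }\ell\}.$$

The strongly connected components of the implication digraph are called **classes**. The classes of $\top$ and $\bot$ differ, since $S^*$ satisfies all implications. The other $m$ classes are **free**. Let $L$ be the $m$-dimensional affine space of vectors that are constant on each class. Then $K\subseteq P\subseteq L$, and $K$ contains $\chi_T$ for every live $T$.

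**Lemma 3.** *Under (I), $K$ contains a Euclidean ball of $L$ of radius $r=\varepsilon/(2N^4)$.*

*Proof.* Give the free classes the values $\frac1{m+1},\dots,\frac m{m+1}$, in an order compatible with the implications. The ball of $L$ of radius $1/(2N)$ around this point lies in $P$. Each listed $\ell$ is nonnegative at $\chi_{S^*}$ and varies by at most $N^3$ on $[0,1]^E$. Shrinking $P$ towards $\chi_{S^*}$ by the factor $\varepsilon/N^3$ therefore gives a subset of $K$. $\square$

Let $\mu(K)$ be the largest product of semi-axes of an $m$-dimensional ellipsoid inside $K$, with $\mu(K)=1$ if $m=0$. We use one external result, from the method of inscribed ellipsoids.

**Fact** (Tarasov, Khachiyan and Erlikh [17]; Khachiyan and Todd [12]). *Given a full-dimensional rational polytope $K\subseteq\mathbb R^m$ by inequalities, one can compute in deterministic polynomial time a point $c\in K$ such that $\mu(K\cap H)\le0.9\,\mu(K)$ for every halfspace $H$ with $c$ on its boundary.*

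The center of the largest inscribed ellipsoid gives a factor of about $0.844$, and the center of a nearly largest one gives $0.9$. We call $c$ a **center**. The property is affinely invariant, so $c$ can be computed using one coordinate per free class.

### 3.3 The Algorithm

One call with $\lambda=\infty$ either shows that $\lambda^*=\infty$ or supplies an initial ratio. The algorithm then repeats the following round.

**Step 1.** Compute a minimizer $T$ of $F_\lambda$ and $h=h(\lambda)$. If $h=0$, return $\lambda$. Otherwise $T$ is live; put $G=g(T)>0$. If $m=0$, then $T=S^*$ by (I), so return $f(T)/G$.

**Step 2.** Compute a center $c$ of $K$. Number the free classes $C_1,\dots,C_m$ by nonincreasing value of $c$. Let $S_0$ consist of the elements of $E$ in the class of $\top$, and let $S_i=S_{i-1}\cup C_i$. Evaluate $g(S_0),\dots,g(S_m)$.

**Step 3.** Apply the first of the following cases that holds.

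*Case A: some $S=S_i$ has $g(S)\ge\varepsilon G$.* Evaluate $f(S)$ and put

$$\lambda_0=\min\{f(T)/G,\ f(S)/g(S)\},\qquad s=1+\lceil\log_2(N^2/\varepsilon)\rceil .$$

Run Newton's method from $\lambda_0$ to obtain $h_0,\dots,h_s$. If some $h_j=0$, return $\lambda_j$. Otherwise set $\lambda\leftarrow\lambda_s$, apply Lemma 2 to $S$, and list the resulting implication.

*Case B: some $S=S_i$ has $g(S)\le-N^2G$.* Apply Lemma 2 to $S$ at the current $\lambda$, and list the resulting implication.

*Case C: $-N^2G<g(S_i)<\varepsilon G$ for all $i$.* Choose $e_i\in C_i$ and form

$$\ell_0(y)=\frac{g(S_0)}{G}+\sum_{i=1}^m\frac{g(S_i)-g(S_{i-1})}{G}\,y_{e_i}.$$

Round the constant term and these $m$ coefficients up to multiples of $\varepsilon/N$. List the resulting function $\ell$.

**Lemma 4.** *Lemma 2 is applicable in Cases A and B, and every round preserves (I). In Case C, $\ell(\chi_T)\ge1$ and $\ell(c)<2\varepsilon$.*

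*Proof.* In Case A, we have $\lambda_0<\lambda$ for the value $\lambda$ at the start of the round. Hence $G_0\le G$ by (3.1). Also $F_{\lambda_0}(S)\ge0$ by the choice of $\lambda_0$. Lemma 1 gives

$$F_{\lambda_s}(S)\ \ge\ (\lambda_0-\lambda_s)\,g(S)\ \ge\ 2^{s-1}\varepsilon\,h_s\ \ge\ N^2h_s .$$

In Case B, $f\ge0$ gives $h=\lambda G-f(T)\le\lambda G$, and also

$$F_\lambda(S)\ \ge\ -\lambda g(S)\ \ge\ N^2\lambda G\ \ge\ N^2h .$$

So Lemma 2 applies in both cases, and all live sets satisfy the new implication.

In Case C, any live set $X$ has the form $S_0\cup\bigcup_{i\in I}C_i$, by (I). Supermodularity gives

$$g(X)=g(S_0)+\sum_{i\in I}\big(g(X\cap S_i)-g(X\cap S_{i-1})\big)\le g(S_0)+\sum_{i\in I}\big(g(S_i)-g(S_{i-1})\big)=G\,\ell_0(\chi_X).$$

On $[0,1]^E$ we have $\ell_0\le\ell\le\ell_0+\varepsilon$. Thus $\ell(\chi_X)>0$ for every live $X$, and $\ell(\chi_T)\ge1$. The linear coefficients of $\ell$ have total absolute value at most $n(N^2+2)\le N^3$.

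Finally, $c$ is a convex combination of $\chi_{S_0},\dots,\chi_{S_m}$, and $\ell_0(\chi_{S_i})=g(S_i)/G<\varepsilon$ for all $i$. Hence $\ell(c)<2\varepsilon$. $\square$

### 3.4 Counting the Rounds

**Lemma 5.** *Suppose a round does not stop, and changes $K$ into $K'$. If $m$ is unchanged, then $\mu(K')\le0.95\,\mu(K)$. If $m$ decreases by $j\ge1$, then $\mu(K')\le \mathrm e\,(N/r)^j\mu(K)$.*

*Proof.* Suppose first that $m$ is unchanged and the round lists $u\to v$. Some $S_i$ violates this implication, so $c_u\ge c_v$. The function $y_u-y_v$ is not constant on $L$. Indeed, $u$ and $v$ lie in different classes, and these are not the classes of $\top$ and $\bot$ respectively, because $S^*$ satisfies $u\to v$. So $K'$ lies in the halfspace $y_u-y_v\le c_u-c_v$, and $\mu(K')\le0.9\,\mu(K)$.

In Case C, $m$ is unchanged and $K'=K\cap\{\ell\ge-\varepsilon\}$. By Lemma 4, $\ell$ is not constant on $L$, and the map

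$$y\mapsto(1-3\varepsilon)y+3\varepsilon\chi_T$$

sends $K'$ into $K\cap\{\ell\ge2\varepsilon\}\subseteq K\cap\{\ell\ge\ell(c)\}$. Therefore $(1-3\varepsilon)^m\mu(K')\le0.9\,\mu(K)$. Since $(1-3\varepsilon)^m\ge1-3\varepsilon n=0.95$, the first claim follows.

Now suppose that $L$ shrinks to $L'$, of dimension $m-j$. Let $\{a+M\xi:\|\xi\|\le1\}$ be a largest ellipsoid in $K'\subseteq K$, where $\xi$ ranges over the directions of $L'$. By Lemma 3, $K$ contains a ball of radius $r$ with some center $b$. Let $\eta$ range over the directions of $L$ orthogonal to $L'$. By convexity, $K$ contains the ellipsoid

$$\Big\{\big(1-\tfrac1N\big)(a+M\xi)+\tfrac1N(b+r\eta):\ \|\xi\|^2+\|\eta\|^2\le1\Big\}.$$

Its product of semi-axes is $(1-1/N)^{m-j}(r/N)^j\mu(K')\ge \mathrm e^{-1}(r/N)^j\mu(K')$. $\square$

*Proof of Theorem 1.* Every returned value equals $\lambda^*$, and it is the ratio of a set known to the algorithm.

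Initially $\mu(K)\le1$, and by Lemma 3 we always have $\mu(K)\ge r^n$. The dimension decreases by at most $n$ in total. After $R$ completed rounds that leave $m$ unchanged, Lemma 5 gives

$$r^n\ \le\ 0.95^R\,(\mathrm eN/r)^n .$$

Since $1/r=\mathcal O(n^5)$, we get $R=\mathcal O(n\log n)$. At most $n$ further rounds decrease $m$. Each round makes $\mathcal O(\log n)$ calls and at most $n+1$ evaluations of $g$.

The numbers rounded in Case C have absolute value at most $N^2+1$, so each rounding takes $\mathcal O(\log n)$ comparisons. The polytope $K$ has $\mathcal O(n^2)$ inequalities with coefficients of $\mathcal O(\log n)$ bits. Its center is therefore computed in time polynomial in $n$ alone. Every value of $\lambda$ is a quotient of two function values, so the numbers do not grow from one round to the next. $\square$

### 3.5 Sensitivity Analysis for Prize-Collecting Multi-Covering

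We return to Example 2.1.B, with $\bar f(\emptyset)=\Delta(\emptyset)=0$ and positive demands. Put $f=\bar f-x$ and $g=d-\Delta$, so that $F_\lambda$ is the price minus the penalty at parameter $\lambda$.

Let $\bar w_0<\dots<\bar w_k$ be the distinct demands, let $\bar w_{-1}=0$, and let $E_i=\{e:w_e\ge\bar w_i\}$. By [15, Theorem 1 and (3.2)], the optimal cost at parameter $\lambda$ is

$$w^\top(x+\lambda d)+\sum_{i=0}^k(\bar w_i-\bar w_{i-1})\min_{X\subseteq E_i}F_\lambda(X).$$

It is attained by a **chain solution**, which buys $\bar w_i-\bar w_{i-1}$ copies of a bundle $X_i\subseteq E_i$, where $X_k\subseteq\dots\subseteq X_0$. A chain solution is thus optimal exactly when each $X_i$ minimizes $F_\lambda$ over the subsets of $E_i$.

**Corollary 1.** *Given a chain solution that is optimal at $\lambda=0$, the largest $\lambda$ for which it stays optimal can be found with $\mathcal O(n\log^2n)$ pricing calls in total. The other costs are as in Theorem 1.*

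*Proof.* Put $X_{k+1}=\emptyset$ and $X_{-1}=E$, and write $F=F_\lambda$. We claim that the solution is optimal if and only if each $X_i$ minimizes $F$ on the two intervals of sets

$$[X_{i+1},\,X_i]\qquad\text{and}\qquad[X_i,\,X_{i-1}\cap E_i].$$

Necessity is clear. For sufficiency, first let $Y\subseteq X_i$. Downward induction on $i$ gives

$$F(Y)\ge F(Y\cup X_{i+1})+F(Y\cap X_{i+1})-F(X_{i+1})\ge F(X_i).$$

Next let $X_i\subseteq Y\subseteq E_i$. Upward induction on $i$ gives

$$F(Y)\ge F(Y\cap X_{i-1})+F(Y\cup X_{i-1})-F(X_{i-1})\ge F(X_i).$$

For an arbitrary $Y\subseteq E_i$, it follows that $F(Y)\ge F(Y\cap X_i)+F(Y\cup X_i)-F(X_i)\ge F(X_i)$. This proves the claim.

On each interval, apply Theorem 1 to $f-f(X_i)\ge0$ and $g-g(X_i)$, and take the smallest result. The numbers of free elements in the intervals sum to at most $2n$. $\square$

## 4 A Nearly Matching Lower Bound

We now take $g(S)=|S|$, so that the functions $F_\lambda$ form a strong map sequence. We also give the algorithm more power. A call may minimize $f(S)-z(S)$ for any vector $z\in\mathbb R^E$, with any elements forced in or out. It returns a minimizer and its exact value of $f$. Ties are broken by a fixed order on sets.

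**Theorem 2.** *Let $n\ge2$ and $Q\ge1$. Consider a randomized algorithm that accesses $f$ only through such calls, made in rounds of at most $Q$ simultaneous calls. Suppose that it finds $\min_{S\ne\emptyset}f(S)/|S|$ with probability at least $1/2$, for every nondecreasing submodular $f$ with $f(\emptyset)=0$ and rational values of $\mathcal O(n\log(nQ))$ bits. Then it needs more than*

$$\frac{n}{4\log_2Q+12}$$

*rounds in the worst case. In particular, a sequential algorithm needs more than $n/12$ calls.*

*Proof.* We construct a random instance with $n$ levels and show that a round uncovers only a few of them.

*The instance.* Let $E=\{1,\dots,n\}$, $M=16n^2Q$ and $W_0=[1,2]$. For $i=1,\dots,n$, cut $W_{i-1}$ into $M$ equal closed cells, and choose one cell $J_i$ uniformly at random. Let $W_i=[a_i,b_i]$ be the interval concentric with $J_i$ of length $\omega_i=|J_i|/(2n+1)$. Thus

$$J_i=[a_i-n\omega_i,\ b_i+n\omega_i]\subseteq W_{i-1}.$$

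Put $\theta=a_n$, which lies in every $W_i$. Choose independent uniform bits $\beta_1,\dots,\beta_{n-1}$. **Level** $i$ consists of $J_i$ and, for $i<n$, the bit $\beta_i$.

Let $\mathcal F_i$ be the family of sets $S$ with $\chi_S(j)=\beta_j$ for all $j<i$. Define

$$f(S)=\begin{cases}b_i|S|&\text{if }S\in\mathcal F_i\setminus\mathcal F_{i+1},\ i<n,\ \beta_i=1,\\ b_in-a_i(n-|S|)&\text{if }S\in\mathcal F_i\setminus\mathcal F_{i+1},\ i<n,\ \beta_i=0,\\ \theta|S|&\text{if }S\in\mathcal F_n.\end{cases}$$

Then $f(\emptyset)=0$, and the values have the stated size.

*Properties of $f$.* In the first two cases, $f(S)-\theta|S|$ equals respectively

$$(b_i-\theta)|S|\qquad\text{and}\qquad(b_i-\theta)n+(\theta-a_i)(n-|S|).$$

Hence $0\le f(S)-\theta|S|\le n\omega_i$ on all of $\mathcal F_i$. Since $\mathcal F_n$ contains a nonempty set, the minimum ratio is $\theta$. We also obtain:

$$\text{every marginal value of }f\text{ within }\mathcal F_i\text{ lies in }J_i.\tag{4.1}$$

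For $i=1$, this shows that $f$ is increasing.

We prove that $f$ is submodular on $\mathcal F_i$ by downward induction, the case $i=n$ being trivial. Element $i$ splits $\mathcal F_i$ into two halves. One is $\mathcal F_{i+1}$, where $f$ is submodular and has marginal values in $J_{i+1}\subseteq[a_i,b_i]$. On the other half, all marginal values are equal. They equal $b_i$ if that half misses $i$, and $a_i$ if it contains $i$. In both cases, adding $i$ does not increase the marginal value of any other element. This completes the induction.

*One round.* By averaging, we may assume that the algorithm is deterministic. After each round we disclose an initial segment of levels that determines all answers given so far. Suppose that levels $1,\dots,j$ are disclosed, with $j<n$. They determine $f$ outside $\mathcal F_{j+1}$.

Call the next round *lucky* if some coordinate of one of its vectors $z$ lies in $J_{j+1}$. A number lies in at most two cells, so this has probability at most $2nQ/M$. We stop the analysis at a lucky round.

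Suppose the round is not lucky, and consider one of its calls. If its restrictions exclude all of $\mathcal F_{j+1}$, its answer is already determined. Otherwise, by (4.1), the call has a unique best set $Z$ within $\mathcal F_{j+1}$. An unforced element $e>j$ belongs to $Z$ exactly when $z_e$ lies above $J_{j+1}$. So $Z$ depends on $J_{j+1}$, but not on the undisclosed bits.

Let $i>j$ be the first index at which $Z$ disagrees with $\beta$, or $i=n$ if there is none. Levels $1,\dots,i$ determine $f(Z)$, and hence the answer to the call. We disclose all levels up to the largest such $i$ in the round, and at least level $j+1$. The decision to stop disclosing depends only on disclosed levels, so the remaining random choices stay independent and uniform.

More than $t$ new levels are disclosed only if one of the at most $Q$ sets $Z$ agrees with the next $t$ bits. The expected number of new levels is therefore at most

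$$\sum_{t\ge0}\min\{1,Q2^{-t}\}\le\log_2Q+3 .$$

*Conclusion.* Suppose there are $R\le n/(4\log_2Q+12)$ rounds. By Markov's inequality, level $n$ is disclosed with probability at most $1/4$. Some round is lucky with probability at most $2nQR/M\le1/96$. If neither event occurs, the algorithm guesses $\theta$ with probability at most $1/M\le1/64$. Its total success probability is below $1/2$. $\square$

The bound also applies to Corollary 1. Take unit demands, $\bar f=f$, $x=0$, $d=\mathbf 1$ and $\Delta=0$. Buying nothing then stays optimal exactly up to $\lambda=\theta$.

## 5 Related Problems and Ideas

### 5.1 Line Search

Nagano [14] gave the first strongly polynomial algorithm for line search in arbitrary directions, by parametric search inside an SFM algorithm. The quadratic bound of [7] comes from the length of a chain of ring families. Dadush, Koh, Natura and Végh [2] obtain a quadratic bound for an accelerated Newton method. Gupta and Zhu [8] use a constant number of minimizations on integer data, together with a number of evaluations that grows with the bit length of the data. Their result is consistent with Theorem 2, where evaluations count as calls.

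### 5.2 Strong Maps

The framework of [4] extends the parametric flow algorithm of Gallo, Grigoriadis and Tarjan [6]. Both reuse the internal state of a minimizer. Fujishige's decomposition method [5] uses the minimizer as a black box, and finds all breakpoints of $f(S)-\lambda|S|$ with $\mathcal O(n)$ calls. By Theorem 2, the first breakpoint alone needs $\Omega(n)$ calls. The theorem concerns a continuous parameter and long numbers. For an explicit list of scenarios, as in [15], binary search locates the first change with logarithmically many calls.

### 5.3 Origins of the Techniques

Deducing implications from large function values goes back to strongly polynomial SFM algorithms, such as that of Iwata, Fleischer and Fujishige [9]. Lee, Sidford and Wong [13] combine such implications with cutting planes. Jiang [10] carries a volume potential across dimension reductions, as Lemma 5 does. Kahn and Linial [11] use the centroid of an order polytope to choose informative comparisons.

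The cutting plane algorithms for SFM evaluate $f$ along a whole chain in each iteration. Our three cases replace this by $\mathcal O(\log n)$ calls aimed at one set of the chain, which is selected by looking at $g$ alone.

The nested levels of Section 4 follow the lower bound of Chakrabarty, Graur, Jiang and Sidford [1] for evaluation queries. A single pricing call would minimize their functions. The random cells $J_i$ are what keeps our deeper levels hidden from a minimizer.

## 6 Conclusions

Line search in a submodular polyhedron, and ranging for prize-collecting multi-covering, need $\Omega(n)$ pricing calls and can be done with $\mathcal O(n\log^2n)$. The upper bound holds for every supermodular direction, at the cost of additional evaluations of that direction. The lower bound holds already for a uniform increase of the penalties. In this model, the strong map assumption saves at most a factor of $\mathcal O(\log^2n)$ in the worst case.

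These are bounds on the number of calls. Any progress on SFM, such as [3], carries over to the calls, but we have not optimized the polynomial cost of computing centers. We also make no claim about the least number of evaluations for algorithms that look inside the minimizer. It remains open whether the factor $\log^2n$ can be removed, and whether near-linearly many calls suffice for any fixed number of parameters.
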